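# A Short Regret Proof for Latent Contextual Bandit Channel Allocation: A Most-Used-Channel Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—The A-SCB(D) algorithm of Zhou et al. learns the channel with the D-th largest expected reward by pooling data from locations that look alike. Its logarithmic regret bound was derived through pseudo optimality gaps and three high-probability events. We give a short proof from Hoeffding's inequality and the pigeonhole principle: some channel is used often at every location, and that channel alone prevents incorrect pooling. The proof improves the leading constant by a factor of more than four, and needs neither uniform mobility nor equal cluster sizes. It assumes that no channel has exactly the same context-summed mean in two clusters. This condition is absent from the original statement, but it cannot simply be omitted. We exhibit an instance that meets all the original hypotheses and has linear regret. We also show that a small change to the algorithm gives the original bound on every instance.**

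***Index Terms*—Channel allocation, Contextual bandits, Latent clusters, QoE, Regret analysis.**

## I. Introduction

A mobile user in a 5G network meets different channel statistics at different locations. The quality of experience (QoE) that a channel delivers also depends on the user's context. Zhou et al. [1] model this as a latent contextual multi-armed bandit (LCMAB), in which the locations form unknown clusters. Their algorithm A-SCB(D) lets the base station (BS) pool observations across locations while it learns the channel of rank $D$.

Their main result, [1, Theorem 2], is a logarithmic regret bound for this algorithm. The argument introduces pseudo optimality gaps to measure the bias caused by pooling, and bounds the number of wrong allocations on certain events. Two further lemmas state that these events are likely. In particular, the true cluster must pass the pooling test.

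We observe that the true cluster need never pass the test. It is enough that groups which mix clusters fail it. The test applies to every channel, including the most used one, whose confidence interval is very short. Once mixed groups are excluded, there is no bias to control. This leads to the following results.

1) We prove the bound of [1, Theorem 2] for the unchanged algorithm, for every rank $D$ and with a smaller constant, provided that clusters have no exact ties (Theorem 2).

2) We show that, without this proviso, the logarithmic bound claimed in [1] is false (Proposition 1). We therefore do not prove that claim for all instances, and no proof can. A slightly modified algorithm does satisfy it on all instances (Proposition 2).

Section II reviews earlier work, and Section III fixes the model. Section IV treats a known cluster. Section V contains the main proof, and Section VI deals with ties. Section VII concludes.

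## II. Related Works

The closest work besides [1] is the agnostic latent bandit algorithm of Maillard and Mannor [2]. Compatible groups and enlarged confidence intervals come from there, as does the admissibility lemma used in [1]. The other supporting proofs of [1] are deferred to a technical report that we have not seen, so our comparison is with the argument laid out in the paper.

The rule for selecting the $D$-th best channel is the SL(K) policy of Gai and Krishnamachari [3]. Our Lemma 1(a) condenses the two cases of their analysis. The counting of wrong allocations is the UCB1 argument of Auer et al. [4]. Sakulkar and Krishnamachari [5] showed, for one location and $D=1$, that a channel which is optimal in some context causes only bounded regret in the others. Step 3 of our main proof follows their idea, with a different argument that covers pooling and every rank. Working after the last failure of a confidence bound is also a standard device.

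Gentile et al. [6] use separation between clusters to confine incorrect pooling to an initial period. In their model, random features explore every direction. Here the most used channel takes that role. Pal et al. [7] and Lu and Zhang [8] obtain regret of order $\sqrt n$, up to logarithms, with other algorithms, and the latter need no separation. These works do not analyze A-SCB(D).

## III. System Model

There are $N\ge2$ channels, $K$ contexts, and a finite set $\mathcal S$ of locations, partitioned into unknown clusters. In slot $t$ the BS observes a location $s_t$ and a context $k_t$. These pairs are i.i.d., every pair has positive probability, and $\Upsilon$ is the law of $s_t$.

The BS then allocates a channel $i_t$, whose state is drawn afresh. As in [1], [5], this state reveals the channel's reward in every context. Rewards in context $k$ at a given location lie in an interval of known length $R_k>0$, and $R=\max_kR_k$. Locations in one cluster have the same reward distributions.

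Let $\mu_{i,k,s}$ be the mean reward of channel $i$ in context $k$ at location $s$. Let $\mu^*_{k,s}$ be the $D$-th largest of these means over $i$, and put
$$\Delta^k_{i,s}=|\mu^*_{k,s}-\mu_{i,k,s}|,\qquad \Delta_{i,s}=\min_k\Delta^k_{i,s},\qquad \Delta_{\max,s}=\max_{i,k}\Delta^k_{i,s}.$$
The set $\mathcal A_s=\{i:\Delta_{i,s}=0\}$ consists of the channels that are correct in some context. We bound
$$\mathcal R(n)=\mathbb E\sum_{t=1}^n\Delta^{k_t}_{i_t,s_t}.$$
This dominates both types of regret in [1], measured against the observed context as in the proof of [1, Theorem 1]. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are deterministic. They may depend on the instance and the algorithm's parameters, but not on time.

A *group* is a nonempty set $S\subseteq\mathcal S$, and we write $s$ for $\{s\}$. A group is *pure* if it lies in one cluster. All statistics in slot $t$ are computed from slots $1,\dots,t-1$. Let $T_{i,S}$ count the uses of channel $i$ in $S$, let $T_S=\sum_iT_{i,S}$, and let $\hat r_{i,k,S}$ be the pooled empirical mean. The confidence interval is
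$$H_{i,k,S}=[\hat r_{i,k,S}-w_{i,k,S},\ \hat r_{i,k,S}+w_{i,k,S}],\qquad w_{i,k,S}=R_k\sqrt{\frac{2\ln T_S}{T_{i,S}}}.$$

Fix $i$, $k$ and a pure group $S\ni s$. Each allocation is decided before its reward is drawn, so the successive rewards entering $\hat r_{i,k,S}$ are initial terms of an i.i.d. sequence. By Hoeffding's inequality [9], the mean $X_m$ of the first $m$ terms satisfies
$$\Pr\left(|X_m-\mu_{i,k,s}|>R_k\sqrt{a/m}\right)\le2e^{-2a}\qquad(a>0).\tag{1}$$

## IV. The SCB Problem with a Known Cluster

### A. The SCB(D) Algorithm

Given an interval $I_i=[L_i,U_i]$ for each channel, the *rank rule* forms a set $\mathcal O$ of $D$ channels with the largest $U_i$. It allocates a channel $d\in\mathcal O$ with the smallest $L_d$. Ties are broken by channel index.

If the user stays in a known cluster $S$, the problem is a stochastic contextual bandit (SCB). The algorithm SCB(D) tries each channel once and then applies the rank rule to $I_i=H_{i,k_t,S}$.

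### B. Regret Analysis for SCB(D)

**Lemma 1.** Suppose that the rank rule selects $d$.

(a) If $\mu_i\in I_i$ for all $i$, then $I_d$ contains the $D$-th largest value $\mu^*$ of $\mu_1,\dots,\mu_N$.

(b) No $I_i$ contains $I_d$ in its interior.

*Proof:* (a) The number $U_d$ is at least the $D$-th largest $U_i$, which is at least $\mu^*$. Fewer than $D$ means exceed $\mu^*$, so some $j\in\mathcal O$ has $\mu_j\le\mu^*$. Hence $L_d\le L_j\le\mu^*$.

(b) If $U_i>U_d$, then $i\in\mathcal O$, and so $L_d\le L_i$. ∎

**Theorem 1.** Let $s\in S$ and $i\notin\mathcal A_s$. In $n$ slots, SCB(D) allocates channel $i$ at most $8R^2\ln n/\Delta_{i,s}^2+2$ times in expectation.

*Proof:* Consider slot $u+1$ with $u\ge N$. Its context is independent of the past. By (1) and a union bound over channels and sample sizes, some $I_j$ misses its mean with probability at most $2Nu^{-3}$. These probabilities sum to at most $2/N^2+1/N\le1$.

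If $i$ is selected while all intervals contain their means, Lemma 1(a) gives $\Delta_{i,s}\le2w_{i,k_t,S}$. Thus $1\le T_{i,S}\le8R^2\ln n/\Delta_{i,s}^2$, and each such selection increases $T_{i,S}$. The initial trial adds one allocation. ∎

Multiplying by $\Delta_{\max,s}$ and summing over $i\notin\mathcal A_s$ recovers the bound of [1, Theorem 1], which charges only these channels.

## V. The LCMAB Problem with Unknown Mobility

### A. Grouping Locations and the A-SCB(D) Algorithm

Following [1], let $H_{i,S}$ be the interval obtained by summing the endpoints of $H_{i,k,S}$ over $k$. Write $H(\lambda)$ for the dilation of an interval $H$ by $\lambda$ about its midpoint. Fix $\gamma>0$. A group $S\ni s_t$ is *compatible* if the following hold for every channel $i$.

- **(C1)** For all $s',s''\in S$, we have $H_{i,s'}\subseteq H_{i,s''}(1+\epsilon)$, where
$$1+\epsilon=\max\left\{1,\sqrt{2\gamma\ln T_{s'}/\ln T_{s_t}}\right\}.$$
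- **(C2)** For all groups $S',S''\subseteq S$, we have $H_{i,S'}\cap H_{i,S''}\ne\emptyset$.

The group $\{s_t\}$ is always compatible.

> **Algorithm 1: A-SCB(D) [1], in slot $t$**
> 1. Observe $(s_t,k_t)$ and find the compatible groups that are maximal under inclusion.
> 2. For each $i$, let $I_i$ be the smallest interval containing $H_{i,k_t,S}$ for all these groups $S$.
> 3. Allocate a channel by the rank rule and update the statistics.

The initialization is left implicit in [1]. As for SCB(D), we let each location try every channel once before it joins any group.

The hypotheses of [1, Theorem 2] are uniform $\Upsilon$, equal cluster sizes and $\gamma=1$. It asserts, for some $1/2<\alpha<\eta\le1$, that at least one of two inequalities holds. The first is
$$\mathcal R(n)\le\sum_{s\in\mathcal S}\sum_{i\notin\mathcal A_s}\frac{(1+\epsilon/2)^2}{(\eta-\alpha)^2}\cdot\frac{8R^2\Delta_{\max,s}\ln(n\Upsilon(s))}{\Delta_{i,s}^2}+O(1).\tag{2}$$
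The second has $(1-\eta)^2$ and squared pseudo gaps in its denominators, so it is vacuous when one of these vanishes. As in [1], we understand the theorem to claim a finite $O(\ln n)$ bound. We prove (2) for *all* admissible $\alpha$ and $\eta$, which implies the theorem under either choice of quantifier.

### B. Regret Analysis for A-SCB(D)

It is said informally in [1] that channel distributions differ between clusters, and that summing over contexts preserves the difference. We use the following precise form, where $\bar\mu_{i,s}=\sum_k\mu_{i,k,s}$.

**Assumption 1 (no ties).** If $s$ and $s'$ lie in different clusters, then $\bar\mu_{i,s}\ne\bar\mu_{i,s'}$ for every channel $i$.

This excludes only finitely many hyperplanes in the space of cluster means. The differences may be arbitrarily small, and the BS need not know them. Different channels may have equal means.

Let $4\beta$ be the smallest probability of a location-context pair. Call slot $t$ *regular* if both of the following hold.

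- **(G1)** Every pair $(s,k)$ occurs at least $\beta t$ times in the slots strictly between $t/2$ and $t$.
- **(G2)** For every pure group $S\ni s$ and all $i,k$ with $T_{i,S}\ge1$, we have $|\hat r_{i,k,S}-\mu_{i,k,s}|\le0.9\,w_{i,k,S}$.

**Lemma 2.** Under any policy, the last irregular slot $\tau$ has finite expectation.

*Proof:* By Hoeffding's inequality, (G1) fails with probability $e^{-\Omega(t)}$. When it holds, $T_S\ge\beta t$ for every group. For $\beta t>1$, apply (1) with $a=1.62\ln(\beta t)$ and sum over $i$, $k$, $S$ and $m<t$. The probability that (G1) holds and (G2) fails is at most $2NK2^{|\mathcal S|}\,t\,(\beta t)^{-3.24}$. Therefore
$$\mathbb E\tau\le\sum_tt\Pr(t\text{ is irregular})=\sum_tO(t^{-1.24})<\infty.\qquad∎$$

**Theorem 2.** Under Assumption 1, for any $\Upsilon$, any cluster sizes and any $\gamma>0$, A-SCB(D) satisfies
$$\mathcal R(n)\le\sum_{s\in\mathcal S}\sum_{i\notin\mathcal A_s}\frac{8R^2\Delta_{\max,s}\ln(n\Upsilon(s))}{\Delta_{i,s}^2}+O(1).\tag{3}$$
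Since $\epsilon\ge0$ and $\eta-\alpha<1/2$, this implies (2) for all admissible $\alpha,\eta$.

*Proof:* Call slot $t$ *late* if $t>\max\{\tau,t_0\}$, where $t_0$ is a sufficiently large constant. Put $\rho_t=\sqrt{\ln t/t}$. In a late slot, all locations are initialized and $\beta t\le T_S\le t$ for every group. Hence
$$1+\epsilon=O(1),\qquad w_{i,k,S}=\Theta\left(\sqrt{\ln t/T_{i,S}}\right).\tag{4}$$

*Step 1: In a late slot, every compatible group is pure.* Let $s=s_t$, and let $i$ be the channel most used at $s$. Then $T_{i,s}\ge\beta t/N$, so $H_{i,s}(1+\epsilon)$ has length $O(\rho_t)$. By (G2), this interval contains $\bar\mu_{i,s}$. If $s'$ belongs to a compatible group, then by (C1) and (G2) the interval also contains $\bar\mu_{i,s'}$. Thus $|\bar\mu_{i,s}-\bar\mu_{i,s'}|=O(\rho_t)$. There are finitely many such differences, so for large $t_0$ this one is zero. By Assumption 1, $s$ and $s'$ lie in the same cluster.

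*Step 2: A wrongly allocated channel has been used little.* Suppose that $d$ is allocated to the pair $(s,k)$ in a late slot $t$. By Step 1 and (G2), all the intervals $H_{i,k,S}$ defining $I_i$ contain $\mu_{i,k,s}$, so $I_i$ is their union. By Lemma 1(a), some $H_{d,k,S}$ contains both $\mu^*_{k,s}$ and $\mu_{d,k,s}$. Hence $\Delta^k_{d,s}\le2w_{d,k,S}$. Since $T_{d,S}\ge T_{d,s}$ and $T_S\le t$,
$$T_{d,s}\,(\Delta^k_{d,s})^2\le8R^2\ln t.\tag{5}$$
A channel $i\notin\mathcal A_s$ is therefore allocated at $s$ in at most $8R^2\ln n/\Delta_{i,s}^2$ late slots up to $n$.

*Step 3: Channels in $\mathcal A_s$ eventually cause no regret.* Let $\mu_{i,k,s}=\mu^*_{k,s}$ and $t>2\max\{\tau,t_0\}$. By (G1), some channel $d$ was allocated to $(s,k)$ at least $\beta t/N$ times between $t/2$ and $t$. Consider the last of these slots, which is late. There $T_{d,s}\ge\beta t/N-1$. As in Step 2, the interval $I_d$ contains $\mu^*_{k,s}$, and its length is $O(\rho_t)$.

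Take any maximal compatible group $S$ in that slot. By (G2), $I_i$ contains every point within $0.1\,w_{i,k,S}$ of $\mu^*_{k,s}$. Lemma 1(b) then forces $0.1\,w_{i,k,S}\le|I_d|=O(\rho_t)$. By (4), $T_{i,S}=\Omega(t)$, so $T_{i,s'}=\Omega(t)$ for some $s'\in S$. The inclusion $H_{i,s}\subseteq H_{i,s'}(1+\epsilon)$ now gives $T_{i,s}=\Omega(t)$.

Counts never decrease, so this also holds in slot $t$. Once $t$ exceeds a constant $t_1$, inequality (5) allows $i$ to be allocated at $s$ only in contexts where its gap is zero.

Finally, the first $\max\{2\tau,2t_0,t_1\}$ slots cost $O(1)$ in expectation by Lemma 2. All later regret is counted in Step 2. Since $\ln n=\ln(n\Upsilon(s))+O(1)$, we obtain (3). ∎

**Remark 1.** If only channels outside $\mathcal A_s$ are charged, as in [1], the proof ends after Step 2. No step uses (C2), the maximality of the groups, or any property of $\epsilon\ge0$ beyond boundedness. The separation in Assumption 1 affects only the $O(1)$ term.

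## VI. Clusters with Tied Channels

This section is not needed for Theorem 2. It shows what happens without Assumption 1.

### A. An Instance with Linear Regret

If the most used channel is identical in two clusters, they can remain pooled forever.

**Proposition 1.** There is an instance with uniform $\Upsilon$, two clusters of equal size, $N=2$ and $K=D=\gamma=1$, on which A-SCB(D) has $\mathcal R(n)=\Omega(n)$.

*Proof:* Take two clusters of 50 locations and drop the context index. The reward equals the channel state. The state space is $\{-\tfrac12,-\delta,0.9\delta,\delta,\tfrac12\}$, so $R=1$. The rewards are deterministic:

| | Channel 1 | Channel 2 |
|---|---|---|
| Cluster 1 | $0.9\delta$ | $\delta$ |
| Cluster 2 | $0.9\delta$ | $-\delta$ |

We choose a large integer $M$ first, and then a small $\delta>0$.

*Step 1: A balanced start.* With positive probability, the first $200M$ arrivals come in blocks of $2M$, one block per location. Condition on this event. We claim that each block ends with $T_{1,s}=T_{2,s}=M$.

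During the block of $s$, all other initialized locations have equal counts by induction. Hence $T_{1,S}-T_{2,S}=T_{1,s}-T_{2,s}$ for every compatible $S$. If this difference is nonzero, the less used channel has the larger radius in every such $S$, by at least a positive amount depending only on $M$. Empirical means differ by at most $2\delta$, so for small $\delta$ that channel is selected. This proves the claim.

*Step 2: Full pooling stays balanced.* Continue with the policy $P$ that always uses the single group $\mathcal S$. It ignores the current location. The locations of the successive uses of each channel are therefore initial terms of an i.i.d. uniform sequence. Let $Z_{i,s}(j)$ count the occurrences of $s$ among the first $j$ terms for channel $i$. By the strong law of large numbers,
$$\sup_{j\ge0}\left(|Z_{i,s}(j)-j/100|-10^{-4}j\right)<\infty\quad\text{almost surely.}$$
The law of this supremum depends on neither $M$ nor $\delta$. For large $M$, with probability at least $1/2$, all 200 suprema are at most $0.01M$. On that event, in every subsequent slot,
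$$0.99\le100\,T_{i,s}/T_{i,\mathcal S}\le1.01\qquad\text{for all }i,s.\tag{6}$$
For large $M$, this gives $\ln T_S\ge0.99\ln T_{\mathcal S}$ for every group $S$. Writing $W_i=w_{i,\mathcal S}$, we obtain
$$9.9\,W_i\le w_{i,s}\le10.1\,W_i,\qquad1+\epsilon\ge1.4,\qquad|\hat r_{2,\mathcal S}|\le0.01\delta.$$

Thus $P$ selects channel 2 only if $W_2\ge0.89\delta$. Only these selections can reduce $W_2$, and each reduces it by less than one percent. For small $\delta$ we have $W_2\ge\delta$ when $P$ starts. Hence $W_2\ge0.88\delta$ forever.

*Step 3: The group $\mathcal S$ stays compatible.* Condition (C1) reads
$$|\hat r_{i,s'}-\hat r_{i,s''}|\le(1+\epsilon)w_{i,s''}-w_{i,s'}.$$
The right side is at least $3.76\,W_i$. The left side is zero for $i=1$ and at most $2\delta$ for $i=2$. So (C1) holds.

For (C2), every $H_{1,S}$ contains $0.9\delta$. Put $q=T_{2,S}/T_{2,\mathcal S}$. By (6), each cluster holds at most a fraction $0.505$ of the samples of channel 2. Therefore
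$$|\hat r_{2,S}|\le\frac{\delta\min\{q,0.505\}}{q}\le\frac{0.72\,\delta}{\sqrt q}<\frac{0.99\,W_2}{\sqrt q}\le w_{2,S}.$$
Every $H_{2,S}$ thus contains $0$, and (C2) holds.

Consequently $\mathcal S$ is the only maximal compatible group. By induction on the slot, A-SCB(D) agrees with $P$ forever on an event of positive probability. On this event, $W_2\ge0.88\delta$ limits channel 2 to $O(\ln n)$ uses. By (6), cluster 1 receives at least a fraction $0.495$ of the remaining allocations, and each costs $0.1\delta$. ∎

**Remark 2.** For $D=1$, both regret types of [1] equal $\mathcal R(n)$ in expectation. On this instance, [1, Theorem 2] can therefore hold only with an infinite right side. The gap condition of [1, Lemma 3(b)] does not exclude the instance. On passing to the other cluster, the best channel of cluster 1 loses $2\delta$, more than $3/2$ times its gap $0.1\delta$, while the best channel of cluster 2 loses nothing.

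### B. A Safeguarded Algorithm

**Proposition 2.** Modify A-SCB(D) by imposing (C1) on the intervals $H_{i,k,\cdot}$ of each context separately, and by always including $\{s_t\}$ among the groups that define $I_i$. With $\gamma=1$, this algorithm satisfies (2) for all admissible $\alpha,\eta$, without Assumption 1.

*Proof:* Consider a late slot with pair $(s,k)$, and put $b_i=R\sqrt{2\ln t/T_{i,s}}$. For large $t_0$ we have $1+\epsilon\le2$. By (G2), $\mu_{i,k,s}\in H_{i,k,s}\subseteq I_i$.

Let $S$ be compatible. By (C1), each $\hat r_{i,k,s'}$ with $s'\in S$ is within $2b_i$ of $\hat r_{i,k,s}$. The same holds for their weighted average $\hat r_{i,k,S}$. Also $w_{i,k,S}\le b_i$ and $|\hat r_{i,k,s}-\mu_{i,k,s}|\le b_i$. Hence all of $I_i$ lies within $4b_i$ of $\mu_{i,k,s}$.

Lemma 1(a) now gives (5) with 32 in place of 8. Step 3 of Theorem 2 applies with $S=\{s\}$, because $|I_d|\le8b_d$. Thus (3) holds with 32 in place of 8. This implies (2), since $(\eta-\alpha)^{-2}>4$. ∎

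The safeguard is conservative, as its intervals are never shorter than those of the current location alone.

## VII. Conclusion and Future Work

When clusters have no ties, the most used channel eventually rules out every mixed group, and the regret bound for A-SCB(D) follows from an elementary count. With ties, the algorithm can have linear regret. Our additive constant grows as an instance approaches a tie. It would be useful to determine its sharp order, and to find a safeguard for A-SCB(D) that keeps the early benefit of pooling.
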